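\documentclass[fontsize=10pt,DIV=9,abstract=true]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand\thesection{\Roman{section}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\rt}{{\dashv}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wt}{\mathrm{wt}}

\title{Markov Sources Without a Computable Optimal Stationary Test Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rate distortion function of a finite Markov source is the minimum of an information rate over stationary test channels, and for rational parameters its value is computable. For memoryless sources, Huffmann and Boche showed that no algorithm maps the real parameters of the problem to an optimizer. Each single memoryless problem with computable data nevertheless has a computable optimizer.

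We show that this fails for sources with memory. There is a stationary ergodic binary Markov source of finite order, with rational transition probabilities, for which no optimal stationary test channel is computable under Hamming distortion on a whole interval of distortion levels. We also determine how hard such problems can be. Up to computable reductions in both directions, the optimizer problems of these sources at computable positive distortion levels are exactly the problems of finding a member of a nonempty effectively closed class.

The binary sources we construct are periodic and have forbidden words. On larger alphabets, with distortion values in $\{0,1,2\}$ and at one rational distortion level, the same phenomena occur for first-order chains whose transition probabilities are positive and arbitrarily close in ratio to those of a memoryless source.
\end{abstract}

\section{Introduction}
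Rate distortion theory determines the smallest rate at which a source can be reproduced within a given distortion. This rate is a minimum of mutual information over test channels. The minimizer is of interest in its own right, since it supplies the distribution from which optimal codebooks are drawn~\cite{Berger,Gallager}. For a stationary source with memory, the minimization is over stationary joint distributions of source and reproduction~\cite{GNO}.

Closed form solutions are rare. For Markov sources the classical one is Gray's solution at small distortion~\cite{Gray}. Otherwise one applies the Blahut--Arimoto algorithm~\cite{Arimoto,Blahut} to longer and longer blocks; see~\cite{Krishnamachari} for a recent study. A bound of Wyner and Ziv~\cite{WZ} says how long the blocks must be to obtain the rate to a given precision. It says nothing about the test channel.

Several negative results on optimizers are known. Boche, Schaefer and Poor~\cite{BSP} proved that capacity achieving input distributions cannot be computed from the channel. Lee, Boche and Kutyniok~\cite{LBK} gave a general criterion for results of this type. Huffmann and Boche~\cite{HB} proved that no Banach--Mazur computable function maps a memoryless source, a distortion measure and a distortion level to an optimal test channel. These theorems rest on jumps of the optimizer as a function of real parameters. They leave each individual instance with a computable solution (Remark~\ref{rem:memoryless}). For channels with memory there are also non-computability results, but these concern the optimal value~\cite{EP,BSP2,Majumdar}.

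A stronger obstruction, recalled as motivation in~\cite{HB}, was found by Specker~\cite{Specker}: a single computable function can have a computable maximum and no computable maximizer. We ask whether this can happen in rate distortion theory, for a source given by finitely many rational numbers.

It can, even for a binary Markov source of finite order under Hamming distortion. For every nonempty effectively closed class we construct such a source and an interval of distortion levels on which optimal stationary test channels and members of the class can be computed from each other (Theorem~\ref{thm:binary}). Conversely, above the minimal distortion, every finite Markov problem with computable data is equivalent to such a class (Theorem~\ref{thm:converse}). In particular, there is one fixed source with no computable optimizer, and no computable rule says how close to optimal a test channel must be for its statistics to be close to those of an optimizer (Corollary~\ref{cor:main}). Our binary sources are periodic and of very large order. For a distortion measure with three values, Theorem~\ref{thm:positive} gives first-order examples which are positive and nearly memoryless.

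The closest results we know of are in symbolic dynamics. Myers~\cite{Myers} constructed a tile set with no computable tiling, and Simpson~\cite{Simpson} showed that two-dimensional subshifts of finite type realize all nonempty effectively closed classes in the above sense. Those proofs write a computation in the plane. A Markov source is one-dimensional and our distortion measures act letter by letter, so a different mechanism is needed.

As in~\cite{Gray}, we work where a Shannon lower bound is tight. Optimal reproductions are then the inputs of a memoryless channel which produce a prescribed output. The main step is to make the nonnegativity of such an input encode an infinite search. For this we use the Diophantine representation of recursively enumerable sets~\cite{Matiyasevich}, linear representations of functions on words~\cite{BR}, the polyhedral cone method for realizing hidden Markov processes~\cite{Dharmadhikari,Heller}, and an overwriting dynamics related to Matheron's dead leaves model~\cite{Matheron}.

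\section{Notation}
The set $\mathbb{N}$ includes $0$, logarithms are natural, and all alphabets are finite. Processes are indexed by $\mathbb{Z}$, whose elements are called sites. A window is a finite interval of sites. We write $X^{(n)}=(X_1,\dots,X_n)$, and $\bar H(X)$ is the entropy rate of $X$.

The length of a word $w$ is $|w|$. For binary words, $d_H$ is the Hamming distance and $\wt$ the number of ones. Indicators are written $\one[\cdot]$, and $\bar f=1-f$ for a bit $f$. The distance between two distributions is the largest difference between the probabilities they give to an event.

\section{Prerequisites from Information Theory}
Let $X$ be a stationary ergodic source on $\mathcal{X}$, and let $d:\mathcal{X}\times\mathcal{Y}\to\mathbb{R}_{\geq0}$ be a distortion measure. Put $D_{\min}=\E\min_y d(X_0,y)$. For $D\geq D_{\min}$ let $R_m(D)$ be the minimum of $\frac1m I(X^{(m)};Y^{(m)})$ over block channels with expected distortion at most $D$ per letter. The rate distortion function is $R(D)=\lim_mR_m(D)=\inf_mR_m(D)$; see~\cite{Berger,Gallager}.

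\begin{definition}
A \emph{test channel} is a stationary distribution $\pi$ of a pair of processes $(X,Y)$ whose first marginal is the source. The distribution of $Y$ is its \emph{reproduction distribution}. We put
\[
I(\pi)=\lim_n\tfrac1nI(X^{(n)};Y^{(n)}),\qquad d(\pi)=\E\,d(X_0,Y_0).
\]
The test channel is \emph{optimal} at level $D$ if $d(\pi)\leq D$ and $I(\pi)=R(D)$.
\end{definition}

Thus test channels are always stationary in this paper. Since $H(X^{(n)}|Y^{(n)})$ is subadditive,
\begin{equation}\label{eq:sup}
I(\pi)=\sup_n\Big(\bar H(X)-\tfrac1nH(X^{(n)}|Y^{(n)})\Big),
\end{equation}
so $I$ is lower semicontinuous on the compact set of test channels.

Clearly $d(\pi)\leq D$ implies $I(\pi)\geq R(D)$. Conversely, a block channel applied independently to consecutive blocks, with a uniformly random offset, gives a test channel with the same distortion and no larger rate. Hence $R(D)=\min\{I(\pi):d(\pi)\leq D\}$, and optimal test channels exist (cf.~\cite{GNO}).

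Wyner and Ziv~\cite{WZ} proved that
\begin{equation}\label{eq:wz}
0\leq R_m(D)-R(D)\leq\tfrac1mH(X^{(m)})-\bar H(X).
\end{equation}
For a Markov source of finite order with rational parameters, $R(D)$ is therefore computable at every computable $D>D_{\min}$.

\section{Analytic Calculation of the Rate Distortion Function}\label{sec:analytic}
In this section we reduce certain rate distortion problems to linear problems. We start with the classical Lagrange bound~\cite{Berger,Gallager} and its equality case for processes.

\begin{lemma}\label{lem:slb}
Let $\beta>0$ and $\mu:\mathcal{X}\to(0,\infty)$ satisfy
\begin{equation}\label{eq:dual}
\sum_x\mu(x)e^{-\beta d(x,y)}\leq1\qquad\text{for all }y\in\mathcal{Y}.
\end{equation}
Then every test channel satisfies $I(\pi)+\beta d(\pi)\geq\bar H(X)+\E\log\mu(X_0)$. Equality holds if and only if $Y_0$ almost surely attains equality in~\eqref{eq:dual} and $X$ is the output of the memoryless channel $\mu(x)e^{-\beta d(x,y)}$ with input $Y$.
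\end{lemma}
\begin{proof}
Put $\Delta_n=n\,\E[\beta d(X_0,Y_0)-\log\mu(X_0)]-H(X^{(n)}|Y^{(n)})$. This is the mean relative entropy of the conditional distribution of $X^{(n)}$ given $Y^{(n)}$ with respect to the subprobability $\prod_i\mu(x_i)e^{-\beta d(x_i,Y_i)}$. So $\Delta_n\geq0$, with equality exactly when the two agree almost surely.

The difference between the two sides of the asserted inequality is $\lim_n\Delta_n/n$. This equals $\sup_n\Delta_n/n$, because $\Delta_n$ is superadditive. It therefore vanishes if and only if every $\Delta_n$ does.
\end{proof}

We next define a family of channels. Let $\Phi$ be a finite set of \emph{features}, some pairs of which are declared \emph{exclusive}. Let $\mathcal{Y}\subset\{0,1\}^\Phi$ consist of the subsets of $\Phi$ that contain no exclusive pair. The alphabet $\mathcal{X}\subset\mathbb{Z}^\Phi$ consists of the signed unit vectors $\pm e_\phi$, together with one vector $e_\phi-e_{\phi'}$ for each exclusive pair.

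Give weight $1$ to each $e_\phi$ and weight $2$ to each $-e_\phi$. For each exclusive pair add the weights $2$, $4$ and $1$ to $e_\phi-e_{\phi'}$, $-e_\phi$ and $e_{\phi'}$ respectively. Let $\mu$ be the resulting weights normalized to sum one. For bits $y,y'$ we have
\[
2^{y}+2\cdot2^{-y}=3,\qquad 2\cdot2^{y-y'}+4\cdot2^{-y}+2^{y'}=7-yy'.
\]
Consequently
\begin{equation}\label{eq:stable}
\sum_x\mu(x)2^{\langle x,y\rangle}\leq1\quad\text{on }\{0,1\}^\Phi,\quad\text{with equality exactly on }\mathcal{Y}.
\end{equation}
So $W(x|y)=\mu(x)2^{\langle x,y\rangle}$ is a channel from $\mathcal{Y}$ to $\mathcal{X}$. It satisfies $W(x|y)\leq4W(x|y')$ for all $x,y,y'$.

On $\mathcal{Y}$ every function of $\langle x,y\rangle$ is affine in $y$, because it depends on one feature or on two exclusive ones. Conversely, $1$ and each $y_\phi$ are rational combinations of the functions $W(x|\cdot)$. These functions therefore span exactly the affine functions on $\mathcal{Y}$.

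\begin{definition}
An \emph{observable} is a linear combination of products of affine functions of the letters at finitely many distinct sites. A signed measure on a window is \emph{null} if every observable on that window has integral zero. Equivalently, the memoryless channel $W$ maps it to zero.
\end{definition}

Now let $(X_i,S_i)$ be a stationary Markov chain on $\mathcal{X}\times\Sigma$ whose transition probabilities $V(x,\sigma'|\sigma)$ depend only on $S_{i-1}=\sigma$ and are positive and rational. Put
\[
\mathcal{Q}=\{Q\text{ stationary on }\mathcal{Y}^{\mathbb{Z}}:\ W\text{ maps }Q\text{ to the distribution of }X\},
\]
and assume that $\mathcal{Q}\neq\emptyset$.

For $Q\in\mathcal{Q}$ define $\pi_Q$ as follows. Draw $Y$ from $Q$, pass it through $W$ to obtain $X$, and draw $S$ from its conditional distribution given $X$. Given $S_0$, $S_n$ and $X^{(n)}$, the states $S^{(n)}$ are then independent of $Y$. Hence
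\begin{equation}\label{eq:bridge}
I(S^{(n)};Y^{(n)}|X^{(n)})\leq2\log|\Sigma|.
\end{equation}
Moreover $y\mapsto\sum_xW(x|y)\langle x,y\rangle$ is affine with rational coefficients. So $\E\langle X_0,Y_0\rangle$ under $\pi_Q$ is a rational number which does not depend on $Q\in\mathcal{Q}$.

\begin{lemma}\label{lem:letter}
Take $(X,S)$ as the source and $\mathcal{Y}$ as the reproduction alphabet. Let $d((x,\sigma),y)=x^+-\langle x,y\rangle\in\{0,1,2\}$, where $x^+$ is the number of entries $+1$ of $x$. There is a rational level $D$ at which every $\pi_Q$ is optimal, and at which every optimal test channel has its reproduction distribution in $\mathcal{Q}$.
\end{lemma}
\begin{proof}
Let $D$ be the common value of $d(\pi_Q)$. Dropping $S$ does not increase the information rate. Lemma~\ref{lem:slb}, applied to $(X,Y)$ with $\beta=\log2$ and weights $\mu(x)2^{x^+}$, therefore bounds $I(\pi)+\beta d(\pi)$ from below. By~\eqref{eq:bridge} each $\pi_Q$ attains the bound, so it is optimal. Every optimal test channel must then attain the bound too, and the equality case applies.
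\end{proof}

The next lemma transfers this to binary sources with Hamming distortion.

\begin{lemma}\label{lem:binary}
There are a stationary ergodic binary Markov source of finite order with rational transition probabilities, an integer $L$, and rationals $0<D_1<D_2$ such that the following holds for Hamming distortion and every $D\in[D_1,D_2]$.
\begin{enumerate}
\item Every optimal test channel determines a $Q\in\mathcal{Q}$. The $Q$-probability of an event on $n$ consecutive sites is $L$ times the reproduction probability of an explicit set of binary words of length $Ln$.
\item For every $Q\in\mathcal{Q}$, an optimal test channel is obtained from $\pi_Q$ by an explicit random encoding of each letter into $L$ bits, followed by a uniformly random shift. The encoding probabilities are affine functions of $D$ with rational coefficients.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The source.} Put $\mu_{\min}=\min_x\mu(x)$ and fix an integer $\ell>1/\mu_{\min}$. Let $\beta=(\log2)/(2\ell)$ and $t=e^{-\beta}$. We encode each letter $(x,\sigma)$ by a block with four parts, making all random choices independently.
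\begin{itemize}
\item The \emph{header} is $01^{L'+1}0$, where $L'$ is the total length of the other three parts.
\item The word $\xi$ has a field of $2\ell$ bits for each feature $\phi$. The field is all ones if $x_\phi=1$ and all zeros if $x_\phi=-1$. If $x_\phi=0$, it consists of $\ell$ pairs, each uniform on $\{01,10\}$.
\item The word $\gamma$ has three fields of $2\ell$ bits. A uniformly chosen field is all ones and the other two are all zeros.
\item The \emph{pad} has positions indexed by $\Sigma\times\{1,2,3\}$. Its only one is at $(\sigma,U)$, where $U$ is uniform.
\end{itemize}
Let $L$ be the block length. Concatenate the blocks and apply a uniform shift in $\{0,\dots,L-1\}$. This gives a stationary ergodic source. The header occurs only at the start of a block. So the last $2L$ bits reveal the position within the current block, its bits so far, and the state in the previous block. The source is therefore Markov of order $2L$ with rational transition probabilities.

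\emph{Three inequalities.} The word $\xi$ determines $x$. Put $\hat\mu(\xi)=\mu(x)\Pr(\xi|x)\,t^{-\wt(\xi)}$. Consider any binary word $z$ of the same length as $\xi$. Let $p_\phi$ be the fraction of ones in its field $\phi$, and let $v_\phi$ be the number of pairs $01$ or $10$ among the $\ell$ pairs of that field. Averaging field by field gives
\[
\sum_\xi\hat\mu(\xi)t^{d_H(\xi,z)}=\sum_x\mu(x)2^{\langle x,p\rangle}\prod_{\phi:\,x_\phi=0}(\cosh\beta)^{v_\phi}.
\]
Put $\rho=\frac12(\log2)^2\sum_\phi p_\phi(1-p_\phi)$. We have $v_\phi\leq4\ell p_\phi(1-p_\phi)$ and $\log\cosh\beta\leq\beta^2/2$. So each product is at most $e^{\rho/\ell}$.

Let $\tilde y$ have independent bits with means $p_\phi$. Jensen's inequality gives $2^{\langle x,p\rangle}\leq\E\,2^{\langle x,\tilde y\rangle}$. For $x=e_\phi$ the gap is
\[
1+p_\phi-2^{p_\phi}\geq\tfrac12(\log2)^2p_\phi(1-p_\phi).
\]
By~\eqref{eq:stable} we get $\sum_x\mu(x)2^{\langle x,p\rangle}\leq1-\mu_{\min}\rho$, and therefore
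\begin{equation}\label{eq:xi}
\sum_\xi\hat\mu(\xi)t^{d_H(\xi,z)}\leq e^{(1/\ell-\mu_{\min})\rho}\leq1.
\end{equation}
The left side equals one exactly when $z$ is the word $z(y)$ obtained by repeating each bit of some $y\in\mathcal{Y}$ a total of $2\ell$ times. In that case
\begin{equation}\label{eq:back}
d_H(\xi,z(y))=\wt(\xi)-2\ell\langle x,y\rangle,\qquad
\hat\mu(\xi)t^{d_H(\xi,z(y))}=W(x|y)\Pr(\xi|x).
\end{equation}

For a word $z'$ whose three fields have fractions $p_1,p_2,p_3$ of ones,
\begin{equation}\label{eq:gamma}
\sum_\gamma\tfrac23\,t^{d_H(\gamma,z')}=\tfrac13\sum_{i=1}^32^{2p_i-p_1-p_2-p_3}\leq1.
\end{equation}
Indeed, the middle expression is convex in $p$. At the vertices with $0,1,2,3$ ones it equals $1,1,\frac34,\frac12$.

Finally, for each fixed $\sigma$ and every word $z''$,
\begin{equation}\label{eq:pad}
\tfrac13\sum_{U=1}^3t^{d_H(\mathrm{pad},z'')}\leq t.
\end{equation}
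Ones of $z''$ outside $\{\sigma\}\times\{1,2,3\}$ only decrease the left side. With $0,1,2,3$ ones inside and none outside it equals $t$, $(1+2t^2)/3$, $(2t+t^3)/3$, $t^2$. Each is at most $t$ because $\frac12\leq t\leq1$.

\emph{Lower bound.} Conditioning on a source header starting at site $1$ is a bijection from test channels of the binary source to test channels of the block source. Its inverse averages over $L$ shifts. It multiplies distortion by $L$. It also multiplies the information rate by $L$, since entropy rates are affine and unchanged by shifts. We may thus work with blocks.

Write $B$ and $\hat B$ for the source and reproduction blocks, and $\Xi=(\xi,\gamma)$. Let $\hat\Xi$ be the corresponding part of $\hat B$. By the chain rule,
\[
I(B^{(n)};\hat B^{(n)})\geq I(\Xi^{(n)};\hat\Xi^{(n)})+I(U^{(n)};\hat B^{(n)}|\Xi^{(n)},S^{(n)}).
\]
By~\eqref{eq:pad} and the nonnegativity of relative entropy, the last term is at least $n\beta(1-d_{\mathrm{pad}})$, where $d_{\mathrm{pad}}$ is the mean distortion on the pad. By~\eqref{eq:xi} and~\eqref{eq:gamma}, Lemma~\ref{lem:slb} applies to $(\Xi,\hat\Xi)$ with weights $\frac23\hat\mu(\xi)$. Every test channel of the block source therefore satisfies
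\begin{equation}\label{eq:blockbound}
I(\pi)+\beta d(\pi)\geq\bar H(\Xi)+\E\log\big(\tfrac23\hat\mu(\xi_0)\big)+\beta.
\end{equation}
Equality forces the header to be reproduced without error. By Lemma~\ref{lem:slb} and~\eqref{eq:back}, it also forces the reproduction of $\xi_i$ to be $z(Y_i)$ for a process $Y$ with distribution in $\mathcal{Q}$.

\emph{Achievability.} Draw $(X,S,Y)$ from $\pi_Q$ and encode the source as above. Copy the header, reproduce $\xi_i$ by $z(Y_i)$, and reproduce the pad by zeros. With probability $\theta$ reproduce $\gamma$ by zeros. Otherwise reproduce it by itself with probability $\frac23$, and by each of its other two values with probability $\frac16$.

The conditional distribution of $\Xi$ given $\hat\Xi$ is then the one required in Lemma~\ref{lem:slb}. The indices $U_i$ are independent of the reproduction, and the states add no rate, as in~\eqref{eq:bridge}. So~\eqref{eq:blockbound} holds with equality. The distortion per bit is
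\[
\frac1L\Big(\E\,\wt(\xi_0)-2\ell\,\E\langle X_0,Y_0\rangle+\frac{4\ell}3+\frac{2\ell}3\theta+1\Big).
\]
As $\theta$ runs through $[0,1]$, this covers an interval $[D_1,D_2]$ with positive rational endpoints that do not depend on $Q$. This proves the second claim.

It follows that every optimal test channel at such a level attains equality in~\eqref{eq:blockbound}. In its reproduction, too, the header occurs exactly at the starts of blocks. This gives the first claim.
\end{proof}

\section{Prerequisites from Computable Analysis}
We use the standard notions of~\cite{Weihrauch,Soare}.

\begin{definition}
A \emph{name} of $x\in\mathbb{R}$ is a sequence of rationals $(x_n)$ with $|x_n-x|\leq2^{-n}$. A name of a stationary distribution lists names of the probabilities of all finite words. An object is \emph{computable} if a Turing machine can write down one of its names.
\end{definition}

A machine that computes one object from another reads a name of the given object as an oracle, and must succeed on every name.

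\begin{definition}
A class $\mathcal{C}\subset\{0,1\}^{\mathbb{N}}$ is \emph{effectively closed} if it consists of the sequences with no prefix in some recursively enumerable set $\mathcal{A}$ of finite strings. We always take $\mathcal{A}$ to be closed under extension of strings.
\end{definition}

There are two disjoint recursively enumerable subsets of $\mathbb{N}$ that no decidable set separates~\cite{Soare}. The sequences equal to $0$ on the first and $1$ on the second form a nonempty effectively closed class $\mathcal{C}_{\mathrm{sep}}$ with no computable member.

For a binary string $u$, let $\langle u\rangle$ be the integer with binary expansion $1u$.

\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich~\cite{Matiyasevich}]\label{thm:dprm}
For every recursively enumerable set $\mathcal{A}$ of strings there are $k\geq1$ and a polynomial $p$ with integer coefficients such that $u\in\mathcal{A}$ if and only if $p(\langle u\rangle,n_1,\dots,n_k)=0$ for some $n_1,\dots,n_k\in\mathbb{N}$.
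\end{theorem}

\begin{remark}\label{rem:memoryless}
Fix a memoryless problem with computable source distribution, distortion measure and feasible level $D$. Then $R(D)$ is computable, and the optimal transition matrices form a nonempty compact convex set whose complement is a recursively enumerable union of open boxes.

Such a set contains a computable point (cf.~\cite{LZ}). If its projection to the first coordinate is a single number, that number is computable. Otherwise the projection contains a rational. Fix this coordinate and continue with the next one. So a single memoryless problem always has a computable optimizer.
\end{remark}

\section{Main Results and Discussion}
We first state the consequence that answers the question of the introduction.

\begin{corollary}\label{cor:main}
There are a stationary ergodic binary Markov source of finite order with rational transition probabilities and rationals $0<D_1<D_2$ such that the following holds for Hamming distortion and every $D\in[D_1,D_2]$.
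\begin{enumerate}
\item No optimal test channel is computable, and none has a computable reproduction distribution.
\item No Turing machine, given $n$ and a rational $\epsilon>0$, outputs a rational distribution on $\{0,1\}^n$ within $\epsilon$ of the distribution of $Y^{(n)}$ under some optimal test channel. This holds even if the test channel may depend on $n$ and $\epsilon$.
\item Suppose $D$ is computable. Then there is no computable function $\delta(n,\epsilon)$ with positive rational values such that, whenever $d(\pi)\leq D$ and $I(\pi)\leq R(D)+\delta(n,\epsilon)$, the distribution of $Y^{(n)}$ under $\pi$ is within $\epsilon$ of its distribution under some optimal test channel.
\end{enumerate}
\end{corollary}

By compactness, a function $\delta$ as in the third statement does exist. Test channels with rate arbitrarily close to $R(D)$ can also be computed. What is missing is a stopping rule which certifies that their statistics are close to those of an optimizer.

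The corollary will follow from the construction behind the next theorem.

\begin{theorem}\label{thm:binary}
Let $\mathcal{C}$ be a nonempty effectively closed class. There are a stationary ergodic binary Markov source of finite order with rational transition probabilities, rationals $0<D_1<D_2$, and two Turing machines such that, for Hamming distortion and every $D\in[D_1,D_2]$:
\begin{enumerate}
\item the first machine computes a member of $\mathcal{C}$ from the reproduction distribution of any optimal test channel;
\item the second machine computes an optimal test channel from $D$ and any member of $\mathcal{C}$.
\end{enumerate}
\end{theorem}

If other distortion measures are allowed, neither periodicity, forbidden transitions nor strong dependence is needed.

\begin{theorem}\label{thm:positive}
Let $\mathcal{C}$ be a nonempty effectively closed class and let $\epsilon>0$. There are a stationary first-order Markov source with positive rational transition probabilities $P(x'|x)$, a distortion measure with values in $\{0,1,2\}$, and a rational level $D$ for which both conclusions of Theorem~\ref{thm:binary} hold. Moreover, for some probability vector $P_0$,
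\[
\left|\frac{P(x'|x)}{P_0(x')}-1\right|\leq\epsilon\qquad\text{for all }x,x'.
\]
The alphabets depend on $\mathcal{C}$ and $\epsilon$.
\end{theorem}

No other degrees of difficulty occur.

\begin{theorem}\label{thm:converse}
Consider a stationary ergodic Markov source of finite order with computable transition probabilities, a computable distortion measure and a computable level $D>D_{\min}$. There is a nonempty effectively closed class $\mathcal{C}$ such that one Turing machine computes a member of $\mathcal{C}$ from any optimal test channel, and another computes an optimal test channel from any member of $\mathcal{C}$.
\end{theorem}

In the terminology of~\cite{Simpson}, the Medvedev degrees of these optimizer problems are exactly those of the nonempty effectively closed classes.

By Section~\ref{sec:analytic}, Theorems~\ref{thm:binary} and~\ref{thm:positive} reduce to finding a chain whose set $\mathcal{Q}$ is equivalent to $\mathcal{C}$. We will define $X$ as the output of $W$ for a signed input built with one negative term. A true input has to remove this term by adding null measures. Each of the null measures we provide removes a negative term at one word and creates smaller ones at longer words. This continues forever along a tree. The input chooses bits along the way, and the polynomial $p$ blocks every choice that leaves $\mathcal{C}$.

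\subsection*{Construction of the source}
Fix $\mathcal{C}$ and $\mathcal{A}$, and take $k$ and $p$ from Theorem~\ref{thm:dprm}. Let
\[
\mathcal{B}=\{0,1\}\times\{0,\dots,k\}\times\{0,1\},
\]
with elements $c=(f,j,b)$. A \emph{node} is a word $w=c_n\cdots c_1\rt$, where $n\geq0$, $c_i\in\mathcal{B}$ and $\rt$ is an end marker. Its children are the words $cw$. We attach the following data to a node.
\begin{itemize}
\item The bit $g(w)$ is the component $f$ of its leftmost letter, and $g(\rt)=0$.
\item The string $u(w)$ lists the bits $b$ of its letters with $j=0$, read from right to left.
\item For $1\leq j\leq k$, the number $n_j(w)$ counts its letters with second component $j$.
\item The integer $r(w)$ is $p(\langle u(w)\rangle,n_1(w),\dots,n_k(w))^2$.
\end{itemize}

Let $M$ be a large integer, and put $\eta=M^{-2}$ and $K=2/\eta$. The features are:
\begin{itemize}
\item one \emph{flag};
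\item the \emph{texts}, which are $\rt$, the elements of $\mathcal{B}$, and the \emph{heads} $h_1,\dots,h_K$;
\item the \emph{marks} $m_{f,j,i}$, for $f\in\{0,1\}$, $0\leq j\leq k$ and $1\leq i\leq K$.
\end{itemize}
Any two texts are exclusive. The mark $m_{f,j,i}$ is exclusive with every text other than $h_i$, $(f,j,0)$ and $(f,j,1)$. There are no other exclusive pairs. This determines $\mathcal{Y}$, $\mathcal{X}$ and $W$.

We use the following probability distributions on $\mathcal{Y}$, called \emph{symbols}. In each of them the flag is an independent fair bit, and the other features are:
\[
\begin{array}{lll}
\sO: & \emptyset, & \\
\rt\text{ and }c: & \{\rt\}\text{ and }\{c\}, & \\
c^*: & \{c\}\cup\{m_{f,j,i}:1\leq i\leq K\}, & \text{where }c=(f,j,b),\\
\sH: & \{h_i\}, & i\text{ uniform},\\
\sF: & \{h_i\}\cup\{m_{f,j,i}:\text{all }f,j\}, & i\text{ uniform}.
\end{array}
\]
The symbol $\sH_f$ is $\sH$ with the flag fixed to $f$, so that $2\sH=\sH_0+\sH_1$.

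Let $T_f$ be the map on $\mathcal{Y}$ that sets the flag to $f$, and let $T_\times$ flip the flag. As Markov kernels they satisfy
\begin{equation}\label{eq:flip}
T_0+T_1=\Id+T_\times.
\end{equation}

An \emph{instruction} is an expression $J=Tv_1\cdots v_n$, where $T\in\{T_0,T_1,T_\times,\Id\}$ and the $v_i$ are symbols. We write $n(J)=n$ and omit a leading $\Id$. The instruction stands for the following Markov kernel on $\mathcal{Y}^{\mathbb{Z}}$. It leaves the sites below $-n$ unchanged and applies $T$ at site $-n$. It overwrites the sites $-n+1,\dots,0$ by $v_1,\dots,v_n$, and all positive sites by $\sO$, independently. Thus all instructions are aligned at their right ends. The notation is extended multilinearly.

Define the signed combination $\Lambda_0=\sum_J\lambda(J)J$ by
\begin{equation}\label{eq:base}
\begin{split}
\Lambda_0={}&\lambda_\circ(T_0+T_1)-\eta^3\,T_0\sH\rt\\
&+\sum_{w}\Big(2\eta^{|w|+1}\,T_{\bar g(w)}\sH w+2\eta^{|w|+2}r(w)\,(T_0+T_1)\sH\sF w\Big),
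\end{split}
\end{equation}
where the sum is over all nodes. Put $\nu(J)=2^{n(J)}\lambda(J)$. The number $\lambda_\circ$ is chosen so that $\sum_J\nu(J)=1$.

We check that this makes sense. Let $\Gamma=\{\sO,\rt,\sH,\sF\}\cup\mathcal{B}$. For a nonempty word $v$ over $\Gamma$, the number $\nu(T_fv)/(2\eta)^{|v|}$ equals
\[
2\cdot\one[g(w)\neq f]-\eta\,\one[f=0,\ w=\rt]\quad\text{if }v=\sH w,\qquad 2r(w)\quad\text{if }v=\sH\sF w,
\]
and is zero otherwise. Passing to a child changes $(\langle u\rangle,n_1,\dots,n_k)$ by an integer affine map. It therefore acts linearly on the monomials of degree at most $2\deg p$, so $r(w)$ is given by a product of matrices indexed by the letters of $w$. Indicators of regular languages have such representations too, and these are closed under sums and pointwise products~\cite{BR}.

Hence there are rational row vectors $\alpha_f$, matrices $A_\zeta$ for $\zeta\in\Gamma$ with $A_{\sO}=0$, and a column vector $\omega$ such that
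\[
\nu(T_fv_1\cdots v_n)=\alpha_fA_{v_1}\cdots A_{v_n}\omega\qquad(n\geq1).
\]
Their dimension $N$ does not depend on $M$. We absorb the factor $2\eta$ into each $A_\zeta$, divide $\alpha_f$ by $M$, and multiply $\omega$ by $M$. Then
\[
A_\zeta=O(M^{-2}),\qquad\alpha_f=O(M^{-1}),\qquad\omega=O(M).
\]
For large $M$ the series $\sum_J|\nu(J)|$ thus converges geometrically in the length. The vector $\tau=\sum_{n\geq1}(\sum_\zeta A_\zeta)^n\omega$ is rational and $O(M^{-1})$. So $\lambda_\circ=\frac12(1-\alpha_0\tau-\alpha_1\tau)$ is rational and positive. The instructions beginning with $T_f$ have total weight $\nu_f=\lambda_\circ+\alpha_f\tau=\frac12+O(M^{-2})$.

We now define a signed input $Q_0$. Declare each site a \emph{cut} independently with probability $\frac12$. At each cut $s$ choose independently an instruction $T_fv_1\cdots v_n$ with the signed weights $\nu$. It sets the flag at $s$ to $f$. It writes the features other than the flag according to $v_1,\dots,v_n,\sO,\sO,\dots$ at the sites from $s+1$ up to and including the next cut. Flags at sites that are not cuts are independent fair bits.

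Only a bounded number of instructions affect a given window. So this defines consistent, shift invariant signed measures of mass one on all windows.

\begin{lemma}\label{lem:source}
For large $M$, the channel $W$ maps $Q_0$ to the distribution of $X$ in a stationary chain $(X,S)$ with positive rational transition probabilities
\[
V(x,\sigma'|\sigma)=\frac{q(x)}{|\Sigma|}\big(1+O(M^{-1})\big).
\]
Here $q$ is the image of $\sO$ under $W$, and the error term is uniform in $x,\sigma,\sigma'$.
\end{lemma}
\begin{proof}
Read the construction of $Q_0$ from left to right, and keep a row vector $(m,s)\in\mathbb{R}\times\mathbb{R}^N$. The number $m$ is the total weight of what has been read. The vector $s$ is the weighted sum, over the possible last cuts, of $\alpha_f$ times the matrices of the symbols read since that cut. Instructions with symbols still to be written have weight $s\tau$. The others, of weight $m-s\tau$, write $\sO$ next.

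Reading a symbol $\zeta$, and then the flag $f$ at the same site, therefore acts by
\begin{align*}
(m,s)B_\zeta&=\big(sA_\zeta(\omega+\tau)+\one[\zeta=\sO](m-s\tau),\ sA_\zeta\big),\\
(m,s)C_f&=\tfrac14(m,s)+\tfrac12m\,(\nu_f,\alpha_f).
\end{align*}
The two terms in the second line correspond to no cut and to a cut.

Let $W(x|\zeta,f)$ be the mean of $W(x|\cdot)$ under the symbol $\zeta$ with flag $f$, and put $G_x=\sum_{\zeta,f}W(x|\zeta,f)B_\zeta C_f$. The matrix $G=\sum_xG_x$ preserves the first coordinate. The output weight of $x_1\cdots x_n$ is the first coordinate of $\iota G_{x_1}\cdots G_{x_n}$. Here $\iota$ is the vector obtained by summing over the past. It has first coordinate one and satisfies $\iota G=\iota$.

Let $\Pi$ be the projection $(m,s)\mapsto(m,0)$. The size estimates give $B_\zeta C_f=\frac12\one[\zeta=\sO]\,\Pi+O(M^{-1})$. Since $W(x|\zeta,f)\leq4q(x)$, it follows that
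\[
G_x=q(x)\big(\Pi+O(M^{-1})\big).
\]
In particular, $1$ is a simple eigenvalue of $G$ for large $M$.

Let $\Sigma$ consist of the $2N$ vectors $(1,\pm e_i)$, and put $\psi_{(1,\pm e_i)}(m,s)=\frac m{2N}\pm\frac{s_i}2$. Then $(m,s)=\sum_{\sigma\in\Sigma}\psi_\sigma(m,s)\,\sigma$. Define $V(x,\sigma'|\sigma)=\psi_{\sigma'}(\sigma G_x)$. These numbers are rational and have the stated form, so they are positive. They sum to one over $(x,\sigma')$, and
\[
\sigma G_x=\sum_{\sigma'}V(x,\sigma'|\sigma)\,\sigma'.
\]
Thus the first coordinate of $\sigma G_{x_1}\cdots G_{x_n}$ is the probability of $x_1\cdots x_n$ given $S_0=\sigma$. The stationary mean of $S_0$ is fixed by $G$ and has first coordinate one. It therefore equals $\iota$, which proves the lemma.
\end{proof}

Fix such an $M$, and let $\mathcal{Q}$ be the set belonging to this chain. A stationary probability distribution lies in $\mathcal{Q}$ if and only if it agrees with $Q_0$ on all observables.

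\subsection*{From inputs to members of the class}
For a node $w$, let $[w]$ be the event that the texts at the sites $-|w|+1,\dots,0$ spell $w$. We use the same notation for its indicator, which is an observable. Let $Z_w$ be the event that $[w]$ holds, the letter at $-|w|$ has a head and no mark, and the flag at $-|w|-1$ equals $g(w)$. For $Q\in\mathcal{Q}$ put
\[
\chi(w)=Q(Z_w)+\eta^3\,\one[w=\rt].
\]

\begin{lemma}\label{lem:force}
Let $Q\in\mathcal{Q}$ and let $w$ be a node.
\begin{enumerate}
\item For each $j\in\{0,\dots,k\}$ there are $f,b$ with $\chi((f,j,b)w)\geq\chi(w)/(4K)$.
\item If $r(w)=0$, then $\chi(w)=0$.
\item If $\chi(w)>0$, then $u(w)$ is a prefix of a member of $\mathcal{C}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $s=-|w|$, and write $\phi(s)$ for the indicator of the feature $\phi$ at site $s$. Let $F$ be the product of $[w]$ and an observable on sites at most $s$.

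In the construction of $Q_0$, the last cut below $0$ is at $-n$ with probability $2^{-n}$. The text $\rt$ then appears at $0$ only if the instruction at this cut has $n(J)=n$. Since $2^{-n(J)}\nu(J)=\lambda(J)$, we obtain
\begin{equation}\label{eq:mean}
\E_QF=\int F\,dQ_0=\sum_{J}\lambda(J)\int F\,d(JQ_0).
\end{equation}
Only the following instructions of~\eqref{eq:base} are compatible with $[w]$:
\begin{itemize}
\item[(a)] $T_{\bar g(w)}\sH w$;
\item[(b)] $T_0\sH\sF w$ and $T_1\sH\sF w$, whose weights vanish if $r(w)=0$;
\item[(c)] the instructions of proper descendants of $w$, which write at $s$ a text in $\mathcal{B}$ and no mark;
\item[(d)] $T_0\sH\rt$ with weight $-\eta^3$, if $w=\rt$.
\end{itemize}
All of these write a text at $s$. Only those in (b) write a mark at $s$, and they write $\sH$ at $s-1$. So for all marks $m,m'$, the nonnegative observables
\[
\Big(1-\sum_{\phi\text{ text}}\phi(s)\Big)[w],\qquad
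m(s)\Big(1-\sum_ih_i(s-1)\Big)[w],\qquad
m(s)\,m'(s-1)\,[w]
\]
have mean zero. Hence, $Q$-almost surely on $[w]$, the letter at $s$ has a text, and a mark at $s$ implies an unmarked head at $s-1$. If $r(w)=0$, then $m(s)[w]$ also has mean zero, and there is no mark at $s$.

Fix $j$. Put $a_f=\sum_i(h_i-m_{f,j,i})$, and consider the observable
\[
F=\sum_{f=0}^1a_f(s)\,\one[\mathrm{flag}(s-1)=g(w)]\,\one[\mathrm{flag}(s-2)=f]\,[w].
\]
Instruction (a) contributes nothing to~\eqref{eq:mean}, because it sets the flag at $s-1$ to $\bar g(w)$. Those in (b) and (c) contribute nothing, because they give $a_f(s)=0$. Under (d) we have $F=1$. Therefore
\[
\E_QF=-\eta^3\,\one[w=\rt].
\]

Now we use the exclusive pairs. On a letter with text $h_i$ we have $a_f=1-m_{f,j,i}\geq0$, and $a_f=1$ if the letter is unmarked. On a letter with text $(f,j,b)$ we have $a_f\geq-K$, and $a_f=0$ if it is unmarked. On a letter with any other text, $a_f=0$.

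Let $E$ be the event that $[w]$ holds and the letter at $s$ is marked and has a text $(f,j,b)$ with $f=\mathrm{flag}(s-2)$. We have shown that $F\geq\one[Z_w]-K\,\one[E]$ almost surely. Hence $\chi(w)\leq K\,Q(E)$.

If $r(w)=0$, then $Q(E)=0$, which is the second claim. In general, the mark at $s$ implies an unmarked head at $s-1$. So $E$ is almost surely contained in the union of the four events $Z_{(f,j,b)w}$, which gives the first claim.

For the third claim let $\chi(w)>0$. Applying the first claim repeatedly with $j=0$ gives descendants of $w$ with $\chi>0$, whose strings increase to a sequence $a$ extending $u(w)$. We must show that none of these strings is in $\mathcal{A}$.

For this we choose the polynomial in Theorem~\ref{thm:dprm} so that, whenever there is a solution, there are solutions with all $n_j$ arbitrarily large. This loses no generality, and we assume it throughout. Indeed, by Lagrange's theorem we may replace each unknown by a sum of four squares $(n'-n'')^2$ in new unknowns, and adding a constant to all the new unknowns preserves solutions.

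Suppose now that $\chi(w')>0$ and $u(w')\in\mathcal{A}$. Take a solution with $n_j\geq n_j(w')$ for all $j\geq1$. Apply the first claim $n_j-n_j(w')$ times for each such $j$. This leaves $u$ unchanged and reaches a node with $\chi>0$ and $r=0$, contradicting the second claim. Since $\mathcal{A}$ is closed under extension, $a\in\mathcal{C}$.
\end{proof}

\subsection*{From members of the class to inputs}

\begin{lemma}\label{lem:exist}
For every $a\in\mathcal{C}$ there is a $Q_a\in\mathcal{Q}$. One Turing machine computes $Q_a$ from $a$.
\end{lemma}
\begin{proof}
\emph{Removing the negative term.} Call a node $w$ \emph{active} if $u(w)$ is a prefix of $a$ and all its letters with $j\neq0$ have $b=0$. Then $r(w)\geq1$. The node $\rt$ is active, and parents of active nodes are active. An active node has exactly one active child $(f,j,b)w$ for each pair $(f,j)$.

For active $w$, write $g=g(w)$ and put
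\begin{equation}\label{eq:kappa}
\kappa_w=\big(T_g-T_{\bar g}+\sH_{\bar g}-\sH_g\big)\sH w+2\,\sH\Big(\sH-\sF+\frac1K\sum_c(c^*-c)\Big)w,
\end{equation}
where $c$ runs over the letters for which $cw$ is active.

The four terms of the first bracket act at the same site. Together they send every letter to a signed measure of mass zero under which every feature has mean zero. The second bracket also has mass zero and zero mean for every feature. In particular, each mark has mean $1/K$ under $\sF$ and occurs in exactly one of the $c^*$. Therefore every shift of $\kappa_w$ sends every signed measure on a window to a null measure. If the window misses the site of a bracket, the corresponding term is zero.

Using $2\sH=\sH_0+\sH_1$ and $2/K=\eta$, we can expand
\[
\kappa_w=T_g\sH w-T_{\bar g}\sH w+2\sH_{\bar g}\sH w-2\sH\sF w+\eta\sum_c\sH c^*w-\eta\sum_c\sH cw.
\]
Put $x_w=\eta^{|w|+2}$ and
\[
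\Lambda_a=\Lambda_0+\sum_{w\text{ active}}x_w\kappa_w.
\]
We claim that $\Lambda_a$ is a nonnegative combination of instructions. There are three kinds of negative terms.
\begin{itemize}
\item The term $-\eta^3T_0\sH\rt$ of $\Lambda_0$ cancels the first term of $x_{\rt}\kappa_{\rt}$. The second term of $x_{\rt}\kappa_{\rt}$ is $-\eta^3T_1\sH\rt$, and $\Lambda_0$ gives this instruction weight $2\eta^2$.
\item Let $w\neq\rt$ be active. Its parent contributes $-x_w\,\Id\,\sH w$, and $w$ itself contributes $x_w(T_g-T_{\bar g})\sH w$. The weight of $T_{\bar g}\sH w$ in $\Lambda_0$ is at least $2x_w$. Using $2x_w$ of this weight, the sum is
\[
x_w(T_0+T_1-\Id)\sH w=x_wT_\times\sH w
\]
by~\eqref{eq:flip}.
\item For active $w$, the term $-2x_w\,\Id\,\sH\sF w$ is absorbed by the term $2x_wr(w)(T_0+T_1)\sH\sF w$ of $\Lambda_0$. This uses~\eqref{eq:flip} and $r(w)\geq1$.
\end{itemize}
So $\Lambda_a=\sum_J\lambda_a(J)J$ with $\lambda_a\geq0$. The series $\sum_J2^{n(J)}\lambda_a(J)$ converges geometrically in the length, at a rate independent of $a$.

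\emph{A stationary distribution.} Let $J^{(i)}$ be $J$ moved $i$ sites to the right. Instructions act on each site separately, so they act on the signed measures on any window. On each window define
\[
\mathcal{L}_a=\sum_J\lambda_a(J)\sum_{i\in\mathbb{Z}}2^i\big(J^{(i)}-\Id\big),
\]
and define $\mathcal{L}_0$ in the same way from $\lambda$. A term vanishes once $i-n(J)$ lies to the right of the window. Hence these sums converge absolutely, and they depend only on the kernels $\Lambda_a$ and $\Lambda_0$.

The operator $\mathcal{L}_a$ generates a continuous time Markov chain on the finitely many words on the window. The instructions $T_0$ and $T_1$, placed to the left of the window, overwrite all of it by $\sO$, and they occur at a positive rate. So the chain has a unique stationary distribution $Q_a$. Moreover $e^{\theta\mathcal{L}_a}Q\to Q_a$ as $\theta\to\infty$, for every signed measure $Q$ of mass one.

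The restriction of the chain to a smaller window is the chain of that window. Moving the window one site to the right only multiplies the generator by $2$. By uniqueness, the distributions $Q_a$ are consistent and shift invariant. They define a stationary distribution on $\mathcal{Y}^{\mathbb{Z}}$.

The entries of $\mathcal{L}_a$ can be computed from $a$. On each window, $Q_a$ is the unique solution of the finite linear system $\mathcal{L}_aQ=0$, $\sum Q=1$. So $Q_a$ can be computed from $a$.

\emph{Agreement on observables.} It suffices to consider windows with right end $0$. In the construction of $Q_0$, the last cut at or below $0$ is at $s$ with probability $2^{s-1}$. The letters below $s$, and the features at $s$ other than the flag, do not depend on the cuts from $s$ onwards. Hence
\[
Q_0=\sum_{s\leq0}2^{s-1}\sum_J\nu(J)\,J^{(s+n(J))}Q_0.
\]
Since $2^s\nu(J)=2^{s+n(J)}\lambda(J)$, this says that $\mathcal{L}_0Q_0=0$. By the property of~\eqref{eq:kappa} shown above, $\mathcal{L}_aQ_0=(\mathcal{L}_a-\mathcal{L}_0)Q_0$ is null.

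At each site, an instruction pulls affine functions back to affine functions. So instructions preserve null measures, and so does $\mathcal{L}_a$. It follows that
\[
e^{\theta\mathcal{L}_a}Q_0-Q_0=\sum_{n\geq1}\frac{\theta^n}{n!}\mathcal{L}_a^nQ_0
\]
is null for every $\theta$. Letting $\theta\to\infty$ shows that $Q_a-Q_0$ is null. Thus $Q_a\in\mathcal{Q}$.
\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Theorems~\ref{thm:binary} and~\ref{thm:positive}]
Take the chain of Lemma~\ref{lem:source}. By Lemma~\ref{lem:exist} its set $\mathcal{Q}$ is nonempty. For Theorem~\ref{thm:binary} use the source of Lemma~\ref{lem:binary}. For Theorem~\ref{thm:positive} use Lemma~\ref{lem:letter}, with $M$ so large that the error in Lemma~\ref{lem:source} is at most $\epsilon$.

The reproduction distribution of an optimal test channel gives a name of some $Q\in\mathcal{Q}$. Start at the node $\rt$, where $\chi>0$. At a node $w$ with $\chi(w)>0$, approximate $\chi$ at the four children $(f,0,b)w$ until one of the values is seen to be positive, and move to that child. By Lemma~\ref{lem:force} each search ends, and every string $u(w)$ obtained is a prefix of a member of $\mathcal{C}$. Since $\mathcal{C}$ is closed, the successive bits $b$ form a member of $\mathcal{C}$.

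Conversely, given $a\in\mathcal{C}$, compute $Q=Q_a$ by Lemma~\ref{lem:exist}. Given $X$, the states $S_i$ form a Markov chain whose forward and backward transition probabilities are bounded below by a positive rational depending only on $V$. Conditioning on $X_{-m},\dots,X_{n+m}$ instead of all of $X$ therefore changes the distribution of $S^{(n)}$ by an amount that decays in $m$ at a known geometric rate (cf.~\cite{BP}). So $\pi_Q$ can be computed from $Q$. Lemma~\ref{lem:letter} or Lemma~\ref{lem:binary} now gives an optimal test channel.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Use the binary source constructed for $\mathcal{C}_{\mathrm{sep}}$. The first statement follows from Theorem~\ref{thm:binary}.

Suppose that a machine as in the second statement exists. Let $n\geq1$ and $\epsilon_n=\eta^3(4K)^{-n}$. Consider the finitely many nodes with $n$ letters from $\mathcal{B}$, all having $j=0$. Their events $Z_w$ involve $n+3$ sites. Run the machine with length $L(n+3)$ and precision $\epsilon_n/(3L)$. By Lemma~\ref{lem:binary}, this approximates all these $Q(Z_w)$ within $\epsilon_n/3$, for some $Q\in\mathcal{Q}$.

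By Lemma~\ref{lem:force}, one of the true values is at least $\epsilon_n$. So a node $w$ with the largest approximate value has $Q(Z_w)>0$, and $u(w)$ is a prefix of length $n$ of a member of $\mathcal{C}_{\mathrm{sep}}$. Assign its last bit to the number $n-1$. Doing this for every $n$ gives a computable separating sequence, which is a contradiction.

Suppose finally that $D$ and $\delta$ are computable. By~\eqref{eq:wz}, $R(D)$ is computable. We can therefore search for a rational block channel with distortion below $D$ and rate below $R(D)+\delta(n,\epsilon)$. One exists because $D>0=D_{\min}$. Apply it to consecutive blocks with a random offset. The resulting distribution of $Y^{(n)}$ is rational and can be computed. This gives a machine as in the second statement, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Regard a test channel as the point of $[0,1]^{\mathbb{N}}$ given by its word probabilities. Consistency, stationarity, the source marginal and the bound $d(\pi)\leq D$ form a recursive list of linear conditions with computable coefficients.

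Since $D>D_{\min}$, the number $R(D)$ is the infimum of the rates of the rational block channels with distortion below $D$. These channels can be enumerated. By~\eqref{eq:sup}, a feasible $\pi$ is optimal if and only if, for every $n$, the quantity $\bar H(X)-\frac1nH(X^{(n)}|Y^{(n)})$ is at most each of these rates. The rates and $\bar H(X)$ are computable, and conditional entropy is a computable continuous function. So the complement of the optimal set is a recursively enumerable union of rational open boxes.

Call a name \emph{normalized} if its $n$th approximations lie in $2^{-n}\mathbb{Z}\cap[0,1]$. Any name can be converted to a normalized one by rounding its $(n+1)$st approximations. Normalized names can be written as binary sequences, using a fixed number of bits for each entry.

Enumerate into $\mathcal{A}$ each finite string that is malformed, or that describes a closed box covered by finitely many of the enumerated open boxes. By compactness, the sequences with no prefix in $\mathcal{A}$ are exactly the normalized names of optimal test channels. They form the required class.
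\end{proof}

\section{Conclusion}
For memoryless sources, the non-computability of the optimizer concerns its dependence on real parameters, and each computable instance has a computable solution. We have shown that memory changes this. One binary Markov source with rational transition probabilities can have a computable rate distortion function and no computable optimal stationary test channel under Hamming distortion. Its optimizers can encode any nonempty effectively closed class, and nothing harder occurs for finite Markov problems with computable data above the minimal distortion.

The binary sources constructed here are periodic and of very large order, and the rate distortion function is linear on the interval $[D_1,D_2]$. Our proof does not decide whether the same phenomenon occurs under Hamming distortion for an aperiodic binary source, or throughout an interval on which the rate distortion function is strictly convex.

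\end{document}
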